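\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb}
\usepackage{algorithm, algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{\LARGE \bf
Random weights and the generalization of closest-feasible policies in imitation learning
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the constraints of an imitation-learning problem conflict, one can rank them and train the closest-feasible policy, which minimizes their violations in order of priority and imitates the expert last.
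This policy is computed from finitely many demonstrations, and no learner can guarantee a small excess risk at all levels on new data.
We prove that an exact guarantee holds nonetheless.
Give each of \(n\) demonstrations an independent exponential weight.
With probability \(1-\delta\), the resulting policy is the exact closest-feasible policy of a distribution within squared Hellinger distance \((6d+\log(1/\delta))/n\) of the true one, where \(d\) is the number of parameters.
Convexity is the only structural assumption.
The bound is independent of the number of levels and needs no constraint qualification, Lipschitz constant or VC dimension.
The order \(d/n\) is optimal, and with equal weights the statement fails already for \(d=3\).
As consequences, feasible top-priority constraints are violated with probability \(O(d/n)\), and the method matches the two-point lower bound on every instance and in every metric, up to a factor \(O(d)\) in sample size.
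The proof rests on a sharp inequality that compares deleting a demonstration with duplicating it.
\end{abstract}

\section{INTRODUCTION}
Constrained imitation learning (IL) fits a policy to expert demonstrations subject to safety requirements, and these requirements may contradict one another.
Andrews, Carpentier and Sathya \cite{acs} propose to resolve the conflict by priority: enforce the most important constraints, violate the others as little as possible, and imitate the expert within what remains.
All three levels are evaluated on the training data.
We ask what the resulting policy guarantees in situations that were not demonstrated.

Let \(z\in\ZZ\) denote one demonstration, for instance a scenario together with the expert's whole trajectory.
Let \(u\in\DD\subset\R^d\) be the parameters of the policy, and let \(\ell_1(u,z),\dots,\ell_m(u,z)\) be losses in decreasing order of priority.
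We write \(Qg=\int g\,dQ\).
For a distribution \(Q\) on \(\ZZ\), the closest-feasible problem is
\begin{equation}\label{eq:problem}
 \DD_0(Q)=\DD,\qquad
 \DD_j(Q)=\underset{u\in\DD_{j-1}(Q)}{\mathrm{argmin}}\; Q\ell_j(u,\cdot).
\end{equation}
We call \(Q\) \emph{solvable} if every \(\ell_j(u,\cdot)\) is \(Q\)-integrable and \(\DD_m(Q)\neq\emptyset\).
In that case \(\sol(Q)\) denotes the element of least norm in \(\DD_m(Q)\).
The trilevel problem of \cite{acs} corresponds to an empirical distribution \(Q\), with
\[
 \ell_1=\dist^2(C_B(u,z),\KK_B),\quad
 \ell_2=\dist^2(C_A(u,z),\KK_A),
\]
and \(\ell_3\) the regularized cloning loss.
These losses are convex when the constraints and the regularizer are convex and the policy is affine in \(u\).

The target is \(\sol(P)\), where \(P\) is the unknown law of the demonstrations.
A bound of the usual kind is impossible for this target.
Let \(u\in[0,1]\) be a braking level, let \(z\in\{0,1\}\) indicate a pedestrian, and take
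\[
 \ell_1=(z-u)_+^2,\qquad \ell_2=u^2,\qquad \ell_3=(1-u)^2 .
\]
If pedestrians never appear, the solution is \(0\).
If they appear with probability \(\eta>0\), it is \(1\).
For \(\eta\ll1/n\), the two cases give the same \(n\) demonstrations with high probability.
An output \(u\geq1/2\) loses at least \(1/4\) at the second level in the first case, and an output \(u\leq 1/2\) loses at least \(1/4\) at the third level in the second case.

Numerical analysis handles ill-conditioned problems by asking for the exact solution of a nearby problem \cite{wilkinson}.
We ask the same of a learner: is its output equal to \(\sol(Q)\) for some \(Q\) that is statistically hard to distinguish from \(P\)?
We measure proximity by the Hellinger affinity and distance,
\[
 \rho(P,Q)=\int\sqrt{dP\,dQ},\qquad h^2(P,Q)=1-\rho(P,Q).
\]
Distinguishing \(P\) from \(Q\) takes on the order of \(1/h^2\) samples.
The empirical distribution cannot serve as \(Q\), since it lies at the maximal distance \(1\) from every non-atomic \(P\).

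\subsection{Related Works}
The works \cite{chiche,act} show that the augmented Lagrangian method finds the closest feasible problem when there is one level of constraints, and \cite{acs,yamakawa} introduce priorities.
They address the computation of a solution for given data.
Our results concern the solution itself and do not use their convergence statements.

\cite{chamon} bounds the generalization error of constrained learning under strict feasibility and uniform convergence, and \cite{boero} studies pointwise constraints.
This line of work allows nonconvex models but does not rank conflicting constraints.
\cite{diana} proves generalization for a lexicographic fairness criterion in which every level is relaxed by a tolerance.
\cite{abernethy} studies how unstable exact lexicographic optima are under such tolerances.

The scenario approach \cite{calafiore,campi} is the closest precedent.
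A convex program with a fixed objective and \(n\) sampled constraints violates a new constraint with probability \(O(d/n)\), however complex the constraints are.
The reason is that at most \(d\) samples change the solution when deleted; see also the sampling lemma of \cite{gartner}.
\cite{garatti} covers relaxed constraints, with bounds in terms of the number of such samples.
In IL the objective is itself an average over the data, so every sample typically changes the solution.
Theorem~\ref{thm:sampling} replaces this counting argument.

\cite{carmon} determines the sample complexity of empirical risk minimization for one convex Lipschitz loss, up to logarithmic factors.
\cite{feldman} shows that without a Lipschitz bound it can fail in dimension two.
Proposition~\ref{prop:equal} adapts the idea of that example, which stores the sample in an extreme point of a disc.

\cite{donoho} introduced the Hellinger modulus of continuity as a benchmark and showed that it is attainable for linear functionals.
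For convex optimization, \cite{chatterjee} studies a two-point benchmark with a noisy gradient oracle and gives an adaptive method in dimension one.
\cite{duchi} proves asymptotic instance optimality under smoothness and constraint qualifications.

Exponential weights are those of the Bayesian bootstrap \cite{rubin,newton}, where they serve to quantify uncertainty.
Resampling is known to stabilize averages of bounded predictions \cite{soloff}, and stability of the law of the output is known to imply generalization \cite{bassily}.
We compute that law through the Jacobian of the optimality conditions, as in \cite{skovgaard}, after a random linear perturbation, as in \cite{chaudhuri}.

\subsection{Contribution}
We show that solving \eqref{eq:problem} with exponentially weighted demonstrations returns \(\sol(Q)\) for a distribution with \(h^2(P,Q)=O(d/n)\).
One distribution \(Q\) accounts for all levels at once, with no tolerance at any of them.
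To our knowledge, no such result was known even for \(m=1\).
We deduce safety certificates and finite-sample instance optimality.
We also show that no learner improves on the order \(d/n\), and that the weights cannot be omitted.

\section{A randomly weighted algorithm for infeasible IL}
Algorithm~\ref{algo} changes only the data passed to the solver.
A demonstration receives the same weight at every level.

\begin{algorithm}[t]
 \caption{Randomly weighted closest-feasible IL}
 \label{algo}
 \begin{algorithmic}[1]
  \Require Demonstrations \(z_1,\dots,z_n\)
  \State Draw independent weights \(w_1,\dots,w_n\sim\mathrm{Exp}(1)\)
  \State \(\hat P_n\gets \sum_{i}w_i\delta_{z_i}\big/\sum_{i}w_i\)
  \State \Return \(\hat u=\sol(\hat P_n)\)
 \end{algorithmic}
\end{algorithm}

\begin{hypothesis}\label{hyp}
The demonstrations are independent with law \(P\) on a standard Borel space \(\ZZ\), and:
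\begin{itemize}
 \item \(\DD\subset\R^d\) is nonempty, closed and convex, with \(d\geq1\).
 \item Each \(\ell_j:\R^d\times\ZZ\to\R\) is convex in \(u\), and is Borel and \(P\)-integrable in \(z\).
 \item Every finitely supported distribution is solvable.
\end{itemize}
\end{hypothesis}

The last condition says that the algorithm is well defined.
It is automatic when \(\DD\) is compact.

We also allow the user to evaluate the learned policy on the training data.
Fix \(p\geq0\) and a Borel map \(M:\R^d\times\ZZ\to\R^p\) whose norm is bounded by a \(P\)-integrable function of \(z\).
It need not be convex or continuous.
Set
\[
 T(Q)=\big(\sol(Q),\;QM(\sol(Q),\cdot)\big)\in\R^{\bar d},\qquad \bar d=d+p .
\]
For \(p=0\) this is just \(\sol(Q)\).

\begin{theorem}\label{thm:main}
Under Hypothesis~\ref{hyp}, the following hold for every \(n\geq1\) and every number of levels \(m\).
\begin{itemize}
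 \item[(a)] There is a random distribution \(Q\) with \(T(Q)=T(\hat P_n)\) almost surely, \(\E Q=P\), and
 \[
  \E\,h^2(P,Q)\leq \frac{2\bar d}{n}.
 \]
 \item[(b)] For every \(\delta\in(0,1)\), on an event of probability at least \(1-\delta\) there is a distribution \(Q\) with \(T(Q)=T(\hat P_n)\) and
 \[
  h^2(P,Q)\leq\frac{6\bar d+\log(1/\delta)}{n}.
 \]
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}\label{rem:support}
The distribution \(Q\) does not rely on invented demonstrations.
We may replace \(\ZZ\) by any fixed Borel subset of full \(P\)-measure, and \(Q\) is then carried by that subset.
For unbounded data, one can include moments of \(z\) in \(M\), so that \(Q\) has the same moments as the weighted sample.
\end{remark}

The main ingredient is a statement about a fixed data set, in which only the weights are random.

\begin{theorem}[Sampling inequality]\label{thm:sampling}
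Assume Hypothesis~\ref{hyp} and fix \(z_1,\dots,z_n\), with \(n\geq2\).
Let \(\mu\) be the law of \(T(\hat P_n)\).
Let \(\mu_i^-\) be the corresponding law when \(z_i\) is deleted, and \(\mu_i^+\) the law when \(z_i\) is listed twice.
Then, for every Borel set \(B\subset\R^{\bar d}\),
\begin{equation}\label{eq:sampling}
 \sum_{i=1}^n\sqrt{\mu_i^-(B)\,\mu_i^+(B)}\;\geq\;(n-2\bar d)\,\mu(B).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sampling}.
\end{proof}

\begin{remark}
Conflicting constraints attain equality in \eqref{eq:sampling}.
Take \(p=0\) and \(\DD=\R^d\).
For each coordinate \(j\), let one demonstration require \(u_j\leq1\) at the first level and another require \(u_j\geq2\) at the second.
Let the other \(n-2d\) require nothing.
The solution is \((1,\dots,1)\) for all positive weights, and deleting any of the first \(2d\) demonstrations moves it.
Equality holds for \(B=\{(1,\dots,1)\}\).
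\end{remark}

We now turn Theorem~\ref{thm:main} into guarantees under \(P\) itself.
In both corollaries, Hypothesis~\ref{hyp} holds, \(P\) is solvable, and \(u^\star=\sol(P)\).

\begin{corollary}[Safety]\label{cor:safety}
Suppose that, for some \(0\leq j\leq m\), the losses \(\ell_1,\dots,\ell_j\) are nonnegative and vanish at \(u^\star\) almost surely.
Fix a Borel function \(g:\R^d\times\ZZ\to[0,1]\) and put \(\varepsilon=(6d+6+\log(1/\delta))/n\).
With probability at least \(1-\delta\):
\begin{itemize}
 \item[(i)] \(P\{z:\ell_i(\hat u,z)>0\text{ for some }i\leq j\}\leq2\varepsilon\).
 \item[(ii)] If \(j<m\) and \(0\leq\ell_{j+1}\leq1\) on \(\DD\times\ZZ\), then
 \[
  \sqrt{P\ell_{j+1}(\hat u,\cdot)}\leq\sqrt{P\ell_{j+1}(u^\star,\cdot)}+\sqrt{8\varepsilon}.
 \]
 \item[(iii)] \(\big|\sqrt{Pg(\hat u,\cdot)}-\sqrt{\hat P_ng(\hat u,\cdot)}\big|\leq\sqrt{2\varepsilon}\).
\end{itemize}
\end{corollary}

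\begin{proof}
Since \(2h^2=\int(\sqrt{dP}-\sqrt{dQ})^2\), the triangle inequality in \(L^2\) gives
\begin{equation}\label{eq:transfer}
 \big|\sqrt{Pf}-\sqrt{Qf}\big|\leq\sqrt2\,h(P,Q)\quad\text{for }0\leq f\leq1 .
\end{equation}
Remove from \(\ZZ\) the null set on which one of the first \(j\) losses is positive at \(u^\star\), and apply Theorem~\ref{thm:main}(b) with \(M=g\).
Under \(Q\), the first \(j\) optimal values are zero and \(u^\star\in\DD_j(Q)\).
Hence the event in (i) is \(Q\)-null, and \(Q\ell_{j+1}(\hat u,\cdot)\leq Q\ell_{j+1}(u^\star,\cdot)\) if \(j<m\).
Also \(Qg(\hat u,\cdot)=\hat P_ng(\hat u,\cdot)\).
Apply \eqref{eq:transfer} once for (i), twice for (ii), and once for (iii).
\end{proof}

For the trilevel problem, (i) controls the safety constraint and (ii) shows that the violation of the lesser constraint is nearly minimal.
In (iii), \(g(u,z)\) may indicate a collision when the policy is run in closed loop in the scenario \(z\), under arbitrary dynamics.
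Replaying the training scenarios then certifies the true collision rate.
With \(j=0\), (ii) gives excess risk \(O(\sqrt{d/n})\) for bounded convex losses, with no Lipschitz bound and no logarithmic factor.

The braking example shows that the accuracy at the remaining levels must depend on the instance.
The next result compares Algorithm~\ref{algo} with estimators that are told in advance that the law is one of two given distributions.

\begin{corollary}[Instance optimality]\label{cor:instance}
Let \(\Delta\) be a Borel pseudometric on \(\DD\), and let \(\eta\geq0\) and \(k\geq1\).
Suppose that for each solvable \(Q\) there is an estimator, allowed to depend on \(P\) and \(Q\), with the following property.
Given \(k\) samples from either law, it returns a point within \(\Delta\)-distance \(\eta\) of the solution for that law with probability at least \(9/10\).
If
\[
 n\geq3k\,\big(6d+\log(1/\delta)\big),
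\]
then \(\Delta(\hat u,u^\star)\leq2\eta\) with probability at least \(1-\delta\).
\end{corollary}

\begin{proof}
Suppose \(\Delta(\sol(Q),u^\star)>2\eta\).
The event that the estimator falls within \(\eta\) of \(u^\star\) has probability at least \(9/10\) under \(P\) and at most \(1/10\) under \(Q\).
Cauchy--Schwarz on this event and on its complement gives
\[
 1-kh^2(P,Q)\leq\rho(P,Q)^k\leq2\sqrt{1/10}<2/3 .
\]
So \(h^2(P,Q)>1/(3k)\), which excludes the distribution given by Theorem~\ref{thm:main}(b).
\end{proof}

The algorithm knows neither \(\Delta\) nor \(P\).
For unbounded data, one may restrict the assumption to those \(Q\) with \(QM\leq b\), for a scalar moment \(M(z)\).
The same proof then applies with \(d+1\) in place of \(d\) and an additional failure probability \(\Pr(\hat P_nM>b)\).

\section{Toy examples}
The first example is a trilevel problem with a feasible safety constraint, an infeasible lesser constraint and a squared imitation loss.
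It shows that equal weights can fail on a well-conditioned instance.

\begin{proposition}\label{prop:equal}
For all integers \(N>n\geq1\), there is a problem with \(d=m=3\) on which the equally weighted solution \(\tilde u\) has the following properties, for every sample of size \(n\).
It violates the feasible first-level constraint with probability at least \(1-n/N\), and \(\|\tilde u-\sol(P)\|\geq1\).
Every \(Q\) with \(\sol(Q)=\tilde u\) satisfies \(h^2(P,Q)\geq1-\sqrt{n/N}\).

In contrast, if \(\varepsilon=(18+\log(1/\delta))/n<1-\sqrt{n/N}\), then \(\|\hat u-\sol(P)\|\leq\sqrt{2\varepsilon}\) with probability at least \(1-\delta\).
\end{proposition}

\begin{proof}
Let \(P\) be uniform on \(\ZZ=\{1,\dots,N\}\), and put \(y_z=(2,(n+1)^{-z})\in\R^2\).
Let \(v_Q\) be the projection of the \(Q\)-mean of \(y_z\) onto the unit disc \(\mathbb B\).
It lies on the unit circle.
For a multiset \(S\) of \(n\) elements of \(\ZZ\), write \(v_S\) for the point given by its empirical distribution.
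These points are distinct, by uniqueness of expansions in base \(n+1\).
Take \(\DD=[-1,1]^3\) and
\begin{gather*}
 X_z=\mathrm{conv}\big((\mathbb B\times\{0\})\cup\{(v_S,1):S\ni z\}\big),\\
 \ell_1=\dist^2(u,X_z),\qquad \ell_2=\|(u_1,u_2)-y_z\|^2,\\
 \ell_3=(u_3-1)^2 .
\end{gather*}
For any \(Q\), the set \(\DD_1(Q)\) is the intersection of the \(X_z\) over the support of \(Q\), and it projects onto \(\mathbb B\).
The second level therefore forces \((u_1,u_2)=v_Q\).
This is an extreme point of \(\mathbb B\).
So the fiber of \(X_z\) above it is \([0,1]\) if \(v_Q=v_S\) for some \(S\ni z\), and is \(\{0\}\) otherwise.
Thus \(\sol(Q)=(v_Q,1)\) if \(v_Q=v_S\) for an \(S\) containing the support of \(Q\), and \(\sol(Q)=(v_Q,0)\) otherwise.

In particular \(\sol(P)=(v_P,0)\), while a sample \(S\) gives \(\tilde u=(v_S,1)\), which lies in \(X_z\) only for \(z\in S\).
Any \(Q\) with \(\sol(Q)_3=1\) has at most \(n\) atoms, so \(\rho(P,Q)\leq\sqrt{n/N}\).
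This proves the claims about \(\tilde u\).

It also shows that the distribution given by Theorem~\ref{thm:main}(b) has \(\sol(Q)_3=0\).
Finally, \(\|v_Q-v_P\|\) is at most the total variation distance between \(P\) and \(Q\), which is at most \(\sqrt2\,h(P,Q)\).
\end{proof}

The second example shows that the dependence on \(d\) is optimal.

\begin{proposition}\label{prop:lower}
For each \(d\) there is a one-level problem with the following properties.
For every learner and every \(n\geq d\), there is a law \(P\) under which its output \(\tilde u\) satisfies
\[
 \E\inf\{h^2(P,Q):\sol(Q)=\tilde u\}\geq\frac{d}{32n}.
\]
Moreover, no learner satisfies Corollary~\ref{cor:instance} with a factor \(o(d)\) in place of \(6d\).
\end{proposition}

\begin{proof}
Let \(\DD=[-1,1]^d\).
The space \(\ZZ\) consists of a point with zero loss and the pairs \((j,s)\in\{1,\dots,d\}\times\{\pm1\}\), with loss \((u_j-s)^2\).
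Draw \(\sigma\) uniformly in \(\{\pm1\}^d\).
Let \(P\) put mass \(a\) on each \((j,\sigma_j)\) and the rest on the point with zero loss.
With \(q_j^\pm=Q(j,\pm\sigma_j)\) and \(0/0=0\), we have
\[
 \sigma_j\,\sol(Q)_j=(q_j^+-q_j^-)/(q_j^++q_j^-).
\]

First take \(a=1/(2n)\).
Each coordinate is unobserved with probability at least \(1/2\), so \(\sigma_j\tilde u_j\leq0\) with probability at least \(1/4\).
In that case \(\sol(Q)=\tilde u\) forces \(q_j^-\geq q_j^+\).
The two atoms then contribute at least
\(\frac12[(\sqrt a-\sqrt{q_j^+})^2+q_j^+]\geq a/4\)
to \(h^2(P,Q)\).
Summing over \(j\) proves the bound on average over \(\sigma\), and hence for some \(\sigma\).

Now take \(a=1/d\), \(\Delta(u,v)=\|u-v\|_1/d\) and \(\eta=\delta=1/10\).
The formula above gives \(|\sol(Q)_j-\sigma_j|\leq2d\,(q_j^-+|q_j^+-1/d|)\).
So \(\Delta(\sol(Q),\sigma)\) is at most four times the total variation distance between \(P\) and \(Q\).
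Either the constant output \(\sigma\) is \(\eta\)-accurate for both laws, or a constant number of samples tells them apart.
The assumption of Corollary~\ref{cor:instance} therefore holds with \(k\) independent of \(d\).
Since \(\Delta\leq2\), its conclusion implies a mean error of at most \(2/5\).
But with \(n\leq d/2\), half of the signs are unobserved, and the mean error is at least \(1/2\).
\end{proof}

\section{CONCLUSION}
A closest-feasible policy trained with exponential weights is exactly optimal, at every level of priority, for a distribution that takes on the order of \(n/d\) samples or more to distinguish from the true one.
This yields safety certificates and instance-optimal accuracy for convex hierarchies, whether or not their constraints are feasible.

The results require a convex, finite-dimensional parameterization, so they cover the last layer of a network with fixed features but not the training of all layers.
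They also concern the exact solution of the weighted problem.
For an approximate solver, its distance to \(\hat u\) must be added to the bound of Corollary~\ref{cor:instance}.
Replacing \(d\) by an effective dimension for regularized kernel policies remains open.

\appendices

\section{Proof of the main theorem}\label{app:main}
We deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:sampling}.
For \(1\leq k\leq n\), let \(\hat P_k\) be the weighted distribution of the first \(k\) demonstrations.
Put \(x_k=T(\hat P_k)\), and let \(\nu_k\) be its law when both the data and the weights are random.
Measurability of \(x_k\) is checked in Step~3 of Appendix~\ref{app:sampling}.

\paragraph{Step 1: the candidate distributions.}
Let \(\Pi_{k,x}\) be a regular conditional distribution of \((z_i,w_i)_{i\leq k}\) given \(x_k=x\), and define
\[
 Q_{k,x}=\int\hat P_k\,d\Pi_{k,x},\qquad \rho_k(x)=\rho(P,Q_{k,x}).
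\]
Thus \(Q_{k,x}\) is the average of the training distributions that produce the output \(x\), and
\begin{equation}\label{eq:mean}
 \int Q_{k,x}\,\nu_k(dx)=\E\hat P_k=P .
\end{equation}
We claim that
\begin{equation}\label{eq:exact}
 T(Q_{k,x})=x\quad\text{for \(\nu_k\)-almost every }x .
\end{equation}

For almost every \(x\), the measure \(\Pi_{k,x}\) is carried by \(\{x_k=x\}\).
By \eqref{eq:mean}, for almost every \(x\) the bound on \(M\) and the countably many functions \(\ell_j(v,\cdot)\), \(v\in\mathbb Z^d\), are \(Q_{k,x}\)-integrable.
Fix such an \(x=(u,y)\).
Integrability extends to all \(v\in\R^d\) by convexity: \(\ell_j(v,z)\) is at most its maximum over the vertices of a lattice cube containing \(v\), and at least \(2\ell_j(0,z)-\ell_j(-v,z)\).

Write \(\ell(v,z)=(\ell_1(v,z),\dots,\ell_m(v,z),\|v\|^2)\).
A point \(u\in\DD\) equals \(\sol(Q)\) if and only if \(Q[\ell(v,\cdot)-\ell(u,\cdot)]\) is lexicographically nonnegative for every \(v\in\DD\).
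This holds for \(Q=\hat P_k\), almost surely under \(\Pi_{k,x}\).

The mean of an integrable, lexicographically nonnegative random vector is lexicographically nonnegative.
Indeed, its first coordinate is nonnegative.
If that coordinate has mean zero, it vanishes almost surely, and the argument passes to the next coordinate.
Applying this for each \(v\) gives \(\sol(Q_{k,x})=u\).
Averaging the identity \(\hat P_kM(u,\cdot)=y\) gives \(Q_{k,x}M(u,\cdot)=y\), which proves \eqref{eq:exact}.

\paragraph{Step 2: averaging the sampling inequality.}
Let \(k>2\bar d\) and put \(c_k=1-2\bar d/k\).
Fix \(z_1,\dots,z_k\).
By \eqref{eq:sampling} and the inequality of arithmetic and geometric means,
\[
 2kc_k\,\mu\leq\sum_{i=1}^k\big(t_i\mu_i^-+t_i^{-1}\mu_i^+\big)
\]
as measures, for all constants \(t_i>0\).
Pass to densities with respect to a common dominating measure.
Outside one null set, the inequality holds for all rational \(t_i\), and hence for all \(t_i>0\).
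We may therefore let \(t_i\) depend on \(x\).

Take \(t_i=t(x,z_i)\) for a positive Borel function \(t\), integrate over a Borel set \(B\), and average over the data.
With \(z_i\) deleted, the output has law \(\nu_{k-1}\) and is independent of \(z_i\).
With \(z_i\) listed twice, its total weight has density \(se^{-s}\), so duplication amounts to inserting a factor \(w_i\) in the expectation.
The sum \(w_1+\dots+w_k\) has mean \(k\) and is independent of the normalized weights and the data.
Hence, for Borel \(F\geq0\),
\begin{align*}
 \frac1k\sum_{i=1}^k\E[w_iF(x_k,z_i)]&=\E\big[\hat P_kF(x_k,\cdot)\big]\\
 &=\int Q_{k,x}F(x,\cdot)\,\nu_k(dx).
\end{align*}
We obtain
\begin{align}
 2c_k\,\nu_k(B)\leq{}&\int_BP[t(x,\cdot)]\,\nu_{k-1}(dx)\nonumber\\
 &+\int_BQ_{k,x}[1/t(x,\cdot)]\,\nu_k(dx).\label{eq:averaged}
\end{align}

\paragraph{Step 3: comparison of consecutive sample sizes.}
Let \(a\) and \(b\) be the densities of \(\nu_{k-1}\) and \(\nu_k\) with respect to \(\lambda=\nu_{k-1}+\nu_k\).
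Let \(f(x,\cdot)\) and \(g(x,\cdot)\) be the densities of \(P\) and \(Q_{k,x}\) with respect to \(P+Q_{k,x}\).
They can be chosen jointly Borel because \(\ZZ\) is standard Borel.
For \(\eta>0\), take \(t=\sqrt{(bg+\eta)/(af+\eta)}\).
Then
\[
 af\,t+bg/t\leq2\sqrt{(af+\eta)(bg+\eta)} .
\]
Letting \(\eta\to0\) in \eqref{eq:averaged} gives
\(c_k\int_Bb\,d\lambda\leq\int_B\sqrt{ab}\,\rho_k\,d\lambda\).
Since \(B\) is arbitrary, \(c_k^2\,b\leq\rho_k^2\,a\) almost everywhere.
That is,
\begin{equation}\label{eq:recursion}
 \nu_k\leq c_k^{-2}\,\rho_k^2\,\nu_{k-1}.
\end{equation}

\paragraph{Step 4: the bound in expectation.}
Take \(Q=Q_{n,x_n}\).
By \eqref{eq:mean} and \eqref{eq:exact}, only the bound on \(h^2\) remains, and it is trivial for \(n\leq2\bar d\).
Otherwise \eqref{eq:recursion} shows that \(\rho_n(x_n)>0\) almost surely and \(\E[\rho_n(x_n)^{-2}]\leq c_n^{-2}\).
Jensen's inequality gives \(\E\rho_n(x_n)\geq c_n\), which is (a).

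\paragraph{Conclusion.}
If \(n\leq6\bar d\), then (b) holds with \(Q=\hat P_n\).
Otherwise put \(s=2\bar d+\lceil(n-2\bar d)/2\rceil<n\).
Then
\[
 \prod_{k=s+1}^nc_k^{-1}=\prod_{j=0}^{2\bar d-1}\frac{n-j}{s-j}
 \leq\Big(\frac{n-2\bar d}{s-2\bar d}\Big)^{2\bar d}\leq4^{\bar d}.
\]
Iterating \eqref{eq:recursion} gives \(\nu_n\leq16^{\bar d}\big(\prod_{k=s+1}^n\rho_k^2\big)\nu_s\), so
\[
 \E\prod_{k=s+1}^n\rho_k(x_n)^{-2}\leq16^{\bar d}.
\]
It also gives \(\nu_n\ll\nu_k\) for \(s<k\leq n\).
By \eqref{eq:exact}, all the corresponding distributions satisfy \(T(Q_{k,x_n})=x_n\) almost surely.
Let \(Q\) be the one closest to \(P\), and put \(H=h^2(P,Q)\leq1\).
We have \(\rho_k(x_n)^{-1}\geq e^H\) for each such \(k\), and \(2(n-s)\geq n-2\bar d-1\).
Therefore
\[
 \E e^{nH}\leq e^{2\bar d+1}\,16^{\bar d}\leq e^{6\bar d}.
\]
Markov's inequality proves (b). \hfill\(\blacksquare\)

\section{Proof of the sampling inequality}\label{app:sampling}
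We use two classical facts.
Marginals of log-concave functions are log-concave \cite{prekopa}.
A probability density proportional to \(F(w)e^{-w^\top Kw/2}\), with \(F\) log-concave and \(K\succ0\), has covariance at most \(K^{-1}\) \cite[Theorem 5.1]{bl}.

\paragraph{Step 1: an inequality for lists of vectors.}
Let \(\varphi\) be the standard Gaussian density on \(\R^{\bar d}\).
For a list \(A=(a_1,\dots,a_N)\) of vectors in \(\R^{\bar d}\), viewed also as a matrix, define
\[
 Z(A)=\E\,\varphi(Aw)>0,
\]
where \(w\) has \(N\) independent \(\mathrm{Exp}(1)\) coordinates.
Let \(A-i\) and \(A+i\) be the lists with \(a_i\) deleted and duplicated, and put \(r_i(A)=Z(A-i)Z(A+i)/Z(A)^2\).
We claim that
\begin{equation}\label{eq:vectors}
 r_i(A)\leq1\quad\text{and}\quad\sum_{i=1}^N\big(1-r_i(A)\big)\leq\bar d .
\end{equation}

Let \(\pi\) be the probability density on \(\R_+^N\) proportional to \(e^{-U}\), where
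\[
 U(w)=\sum_iw_i+\tfrac12\|Aw\|^2 .
\]
Its \(i\)-th marginal \(\pi_i\) is continuous and log-concave on \([0,\infty)\), and
\[
 \pi_i(0)=\frac{Z(A-i)}{Z(A)},\qquad \E_\pi w_i=\frac{Z(A+i)}{Z(A)} .
\]
Log-concavity gives \(\pi_i(0)\pi_i(s+t)\leq\pi_i(s)\pi_i(t)\) for \(s,t\geq0\).
Integrating in \(s\) and \(t\) yields \(\pi_i(0)\,\E_\pi w_i\leq1\), which is the first claim.

Integration by parts gives \(\E_\pi[\partial_iU]=\pi_i(0)\) and \(\E_\pi[w_i\partial_iU]=1\).
Since \(\partial_iU=1+\langle a_i,Aw\rangle\),
\[
 1-r_i(A)=\Cov_\pi(w_i,\partial_iU)=\Cov_\pi\big(w_i,\langle a_i,Aw\rangle\big).
\]
The sum over \(i\) equals \(\mathrm{tr}\,\Cov_\pi(Aw)\).
If \(\eta\|w\|^2/2\) is added to \(U\), the covariance bound above shows that this trace is at most
\[
 \mathrm{tr}\big(A(A^\top A+\eta I)^{-1}A^\top\big)\leq\bar d .
\]
Letting \(\eta\to0\), by dominated convergence, proves \eqref{eq:vectors}.

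\paragraph{Step 2: one smooth level.}
From now on \(w\) has \(n\) coordinates, and \(w^{-i}\) is \(w\) with its \(i\)-th coordinate set to zero.
Call a Borel map \(x:\R_+^n\setminus\{0\}\to\R^{\bar d}\) \emph{admissible} if
\begin{align}
 &2(n-2\bar d)\,\E\psi(x(w))\nonumber\\
 &\quad\leq\sum_{i=1}^n\Big(t_i\,\E\psi(x(w^{-i}))+t_i^{-1}\,\E[w_i\psi(x(w))]\Big)\label{eq:admissible}
\end{align}
for all \(t_i>0\) and all bounded continuous \(\psi\geq0\).
By dominated convergence, a pointwise limit of a sequence of admissible maps is admissible.

Let \(f_1,\dots,f_n\) be strongly convex \(C^2\) functions on \(\R^d\), and let \(M_1,\dots,M_n:\R^d\to\R^p\) be \(C^1\).
Let \(u(w)\) minimize \(\sum_iw_if_i\).
We show that
\begin{equation}\label{eq:map}
 x(w)=\Big(u(w),\ \frac{\sum_iw_iM_i(u(w))}{\sum_iw_i}\Big)
\end{equation}
is admissible.

For \(\tau>0\) and \(x=(u,y)\), put
\[
 G_i(x)=\tau^{-1}\big(\nabla f_i(u),\ y-M_i(u)\big),\qquad G_w=\sum_iw_iG_i .
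\]
For \(w\in\R_+^n\setminus\{0\}\), the map \(G_w\) is a \(C^1\) diffeomorphism of \(\R^{\bar d}\) that vanishes at \(x(w)\).
Its Jacobian matrix is block triangular, with determinant
\[
 J(w,x)=\tau^{-\bar d}\Big(\sum_iw_i\Big)^p\det\Big(\sum_iw_i\nabla^2f_i(u)\Big).
\]
Write each Hessian as \(L_iL_i^\top\) and apply the Cauchy--Binet formula.
This shows that
\[
 J(w,x)=\sum_{|\alpha|=\bar d}\beta_\alpha(x)\frac{w^\alpha}{\alpha!},\qquad\beta_\alpha(x)\geq0,
\]
where \(\alpha\) runs over multi-indices with \(n\) entries.

Let \(\xi\) be a standard Gaussian vector independent of \(w\), and put \(x_\tau(w)=G_w^{-1}(\xi)\).
Given \(w\), this point has density \(\varphi(G_w(x))J(w,x)\).
Let \(q\), \(q_i^-\) and \(q_i^+\) be the densities of the three measures in \eqref{eq:admissible}, with \(x_\tau\) in place of \(x\).

Fix \(x\), and let \(A_\alpha\) be the list in which each \(G_i(x)\) appears \(1+\alpha_i\) times.
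When \(\alpha_i=0\), the index \(i\) refers to its single entry in this list.
The function \(s^ke^{-s}/k!\) is the density of a sum of \(k+1\) independent exponential variables.
Hence
\begin{align*}
 q(x)&=\sum_\alpha\beta_\alpha Z(A_\alpha),\\
 q_i^-(x)&=\sum_{\alpha:\,\alpha_i=0}\beta_\alpha Z(A_\alpha-i),\\
 q_i^+(x)&\geq\sum_{\alpha:\,\alpha_i=0}\beta_\alpha Z(A_\alpha+i),
\end{align*}
where the last line drops nonnegative terms.
It follows that
\[
 \sum_i\big(t_iq_i^-+t_i^{-1}q_i^+\big)
 \geq2\sum_\alpha\beta_\alpha Z(A_\alpha)\sum_{i:\,\alpha_i=0}\sqrt{r_i(A_\alpha)} .
\]
Each \(\alpha\) has at least \(n-\bar d\) zero entries.
By \eqref{eq:vectors}, \(\sqrt{r_i}\geq r_i\), and the deficits \(1-r_i\) are nonnegative with total at most \(\bar d\).
The inner sum is therefore at least \(n-2\bar d\), and the right-hand side is at least \(2(n-2\bar d)q(x)\).

This proves \eqref{eq:admissible} for \(x_\tau\).
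As \(\tau\to0\), we have \(x_\tau(w)\to x(w)\) for all \(w\neq0\) and all \(\xi\).
So \eqref{eq:map} is admissible.

\paragraph{Step 3: nonsmooth losses and hierarchies.}
Keep the maps \(M_i\) of class \(C^1\).
If the \(f_i\) are finite and strongly convex but not smooth, mollify them.
This preserves the modulus of strong convexity and converges locally uniformly.
The minimizers therefore converge for every \(w\), and \eqref{eq:map} is still admissible.

Next consider \(L\) levels \(F_j=\sum_iw_if_{i,j}\), where all \(f_{i,j}\) are finite and convex and the \(f_{i,L}\) are strongly convex.
Suppose the lexicographic minimizer \(u(w)\) over \(\R^d\) exists for every \(w\in\R_+^n\setminus\{0\}\).
We show by induction on \(L\) that \eqref{eq:map} is admissible.
The case \(L=1\) was just treated.

For \(L\geq2\), replace the last two levels by the single strongly convex level \(F_{L-1}+\eta F_L\), with \(\eta>0\).
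Let \(X\) be the solution set of the first \(L-2\) levels, with \(X=\R^d\) if \(L=2\).
It is nonempty, closed and convex, so the new problem has a solution \(u_\eta(w)\).
By induction, the associated map is admissible.

Fix \(w\), and write \(u=u(w)\) and \(u_\eta=u_\eta(w)\).
Then
\[
 0\leq F_{L-1}(u_\eta)-F_{L-1}(u)\leq\eta\big(F_L(u)-F_L(u_\eta)\big).
\]
Thus \(F_L(u_\eta)\leq F_L(u)\), and \(u_\eta\) stays bounded.
Every limit point as \(\eta\to0\) minimizes \(F_{L-1}\) on \(X\) and has \(F_L\)-value at most \(F_L(u)\), so it equals \(u\).
Hence \(u_\eta(w)\to u(w)\) for every \(w\), which completes the induction.
Only pointwise convergence is used, so no relation between the levels is needed.

Apply this to the levels
\[
 \dist^2(\cdot,\DD),\quad\ell_1(\cdot,z_i),\ \dots,\ \ell_m(\cdot,z_i),\quad\|\cdot\|^2 .
\]
Their lexicographic minimizer is \(u(w)=\sol(\sum_iw_i\delta_{z_i}/\sum_iw_i)\), which exists by Hypothesis~\ref{hyp}.
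The construction also expresses this point as an iterated pointwise limit of unique minimizers of functions that are continuous in \(u\) and Borel in \((z_i,w_i)_i\).
It is therefore Borel in the data and the weights.

\paragraph{Conclusion.}
For this \(u(w)\), consider the maps \((M_1,\dots,M_n)\) for which \eqref{eq:map} is admissible.
This class contains all \(C^1\) maps and is closed under pointwise limits of sequences, so it contains all continuous maps.
The real Borel functions on \(\R^d\) form the smallest class that contains the continuous functions and is closed under such limits \cite[Theorem 11.6]{kechris}.
Applying this one coordinate at a time, we may take \(M_i=M(\cdot,z_i)\), and then \(x(w)=T(\hat P_n)\).

Inequality \eqref{eq:admissible} compares finite measures on bounded continuous nonnegative functions, so it extends to Borel sets:
\[
 2(n-2\bar d)\mu(B)\leq\sum_{i=1}^n\big(t_i\mu_i^-(B)+t_i^{-1}\mu_i^+(B)\big).
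\]
Taking the infimum over each \(t_i>0\) gives \eqref{eq:sampling}. \hfill\(\blacksquare\)

\end{document}
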